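# A SHORT PROOF THAT MOST CONVEX FUNCTIONS ARE WELL-POSED

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Gamma(X)$ be the set of proper, lower semicontinuous, convex functions on a Banach space $X$, with the epi-distance topology. Beer and Lucchetti proved that this space is completely metrizable and that its well-posed members form a dense $G_\delta$ set. We give a short, self-contained proof. The $G_\delta$ property comes from comparing the distance to the epigraph at the center of a sphere with its infimum on the sphere. Density comes from taking the maximum of the function and a cone. The same two lemmas give their characterization of well-posedness by convergence of approximate minimizers. We also give a short proof that, in infinite dimensions, genericity fails for the Mosco topology.

## 1. Introduction

A function is *well-posed* if it has exactly one minimizer and all its minimizing sequences converge to that point. For convex functions that may take the value $+\infty$, a natural setting for this notion is the epi-distance topology $\tau_{aw}$ of Attouch and Wets [1, 2]. In this topology, functions converge when the distance functions of their epigraphs converge uniformly on bounded sets. The main theorem of Beer and Lucchetti [3, Theorem 4.5] says that most proper, lower semicontinuous, convex functions on a Banach space are well-posed, in the sense of Baire category for $\tau_{aw}$. Two companion results say that well-posedness is equivalent to stability of approximate minimizers [3, Theorem 4.1], and that genericity fails for the Mosco topology in infinite dimensions [3, Theorem 4.9]. General accounts of the subject are given in [8, 9].

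The proof in [3] goes through sublevel sets. Using the description of $\tau_{aw}$ by $\rho$-Hausdorff distances, it shows that convergence of functions implies convergence of sublevel sets above the infimum. It also shows that convergence to a bounded convex set is Hausdorff convergence, so that diameters converge. The Furi–Vignoli criterion [6] then gives the $G_\delta$ property. Density takes two successive approximations, one of which splits into cases. For uniform convergence on bounded sets there is a related argument, combining continuity of diameters with Ekeland's principle (see [11]).

The earlier proof closest to ours is that of Planiden and Wang [10], for $X=\mathbb R^n$. Adapting the method of Deville, Godefroy and Zizler [5], they consider functions whose Moreau envelope at some point is less than its infimum outside a small ball about that point. They obtain density from strongly convex functions constructed through proximal mappings.

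In this paper we use a similar inequality, with the distance to the epigraph in place of the envelope and a sphere in place of the exterior of a ball. Since a sphere is bounded, the inequality is an open condition by the definition of $\tau_{aw}$, in any normed space. For density, a single formula turns any minimizing sequence of $f$ into the minimizers of well-posed functions converging to $f$, whether or not $f$ is bounded below. We therefore need no convergence theory for sublevel sets or diameters, no $\rho$-Hausdorff distances, no conjugation or proximal mappings, and no variational principle. We prove the main theorem, including complete metrizability, and both companion results, quoting only textbook facts. The applications to metric projections in [3] are not treated.

## 2. Preliminaries

Throughout, $X$ is a nonzero real normed linear space with origin $\theta$ and closed unit ball $U$, and $X\times\mathbb R$ carries the norm $\max\{\|x\|,|t|\}$. Let $\Gamma(X)$ be the set of lower semicontinuous convex functions $f\colon X\to(-\infty,\infty]$ that are finite somewhere. Their epigraphs $\operatorname{epi}f=\{(x,t):t\ge f(x)\}$ are exactly the nonempty closed convex subsets of $X\times\mathbb R$ that are stable under upward translation and contain no vertical line. For $f\in\Gamma(X)$ put

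$$v(f)=\inf_X f,\qquad \operatorname{lev}(f;\alpha)=\{x:f(x)\le\alpha\},\qquad d_f(x,t)=d((x,t),\operatorname{epi}f).$$

The topology $\tau_{aw}$ is the metrizable topology of uniform convergence of the functions $d_f$ on bounded subsets of $X\times\mathbb R$.

The function $d_f$ is convex, $1$-Lipschitz and nonincreasing in $t$, and its zero set is $\operatorname{epi}f$. It satisfies

$$v(f)-t\;\le\; d_f(x,t)\;\le\;\max\{f(x)-t,\,0\}.\tag{1}$$

The first inequality holds because every point of $\operatorname{epi}f$ has height at least $v(f)$. The second follows by moving up from $(x,t)$.

A *minimizing sequence* for $f$ is a sequence $\langle x_n\rangle$ with $f(x_n)\to v(f)$, where $v(f)=-\infty$ is allowed. Discarding finitely many terms, we always take each $f(x_n)$ to be finite. Observe that *$f\in\Gamma(X)$ is well-posed as soon as all its minimizing sequences converge*. Indeed, their limits are minimizers by lower semicontinuity, and alternating between two distinct minimizers would give a divergent minimizing sequence.

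## 3. Three tools for $\tau_{aw}$-convergence

For $x\in X$, $t\in\mathbb R$ and $r,c>0$, define

$$\mathscr O(x,t,r,c)=\Big\{f\in\Gamma(X):\ d_f(x,t)<c<\inf_{\|y-x\|=r}d_f(y,t)\Big\}.$$

Trapping the minimizers of a convex function by its values on a sphere is a familiar device (see, e.g., [7]), and the infimum above is a gap functional of the kind studied in [4]. The point here is to apply the device to $d_f(\cdot,t)$, which the topology controls directly.

**Lemma 3.1.** *Let $X$ be a normed linear space.*

(a) *Each set $\mathscr O(x,t,r,c)$ is $\tau_{aw}$-open.*

(b) *If $f\in\mathscr O(x,t,r,c)$, then $v(f)<t+c$ and $\operatorname{lev}(f;t+c)\subset x+rU$.*

(c) *If $f\in\Gamma(X)$ is well-posed with minimizer $x$, then for each $r>0$ there is $c>0$ with $f\in\mathscr O(x,v(f),r,c)$.*

*Proof.* (a) Both strict inequalities survive a uniformly small change of $d_f$ on the bounded set $(x+rU)\times\{t\}$.

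(b) By (1), $v(f)\le t+d_f(x,t)<t+c$. If $f(z)\le t+c$, then $d_f(z,t)\le c$, again by (1). By convexity, $d_f(\cdot,t)\le c$ on the segment $[x,z]$. This segment therefore misses the sphere $\|y-x\|=r$, and so $\|z-x\|<r$.

(c) Put $t=v(f)$. Since $d_f(x,t)=0$, it suffices to show that the infimum over the sphere is positive. If it were zero, there would be points $(z_n,s_n)\in\operatorname{epi}f$ with $\|z_n-x\|\to r$ and $s_n\to t$. Then $\langle z_n\rangle$ would be a minimizing sequence not converging to $x$. □

The density proof in [3, Lemmas 4.3 and 4.4] uses, among other steps, truncation from below and addition of a cone. Truncating by a cone does all the work at once.

**Lemma 3.2.** *Let $X$ be a normed linear space, and let $\langle x_n\rangle$ be a minimizing sequence for $f\in\Gamma(X)$. Then*

$$f_n(x)=\max\Big\{f(x),\ f(x_n)+\frac{\|x-x_n\|}{n(1+\|x_n\|)}\Big\}$$

*defines a well-posed member of $\Gamma(X)$ with minimizer $x_n$, and $f=\tau_{aw}\text{-}\lim f_n$.*

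*Proof.* The function $f_n$ is convex and lower semicontinuous, and $f_n(x_n)=f(x_n)$. It is well-posed with minimizer $x_n$ because $f_n(x)-f_n(x_n)$ is at least a fixed positive multiple of $\|x-x_n\|$.

Let $B\subset X\times\mathbb R$ be nonempty and bounded, and put $\rho=1+\sup_{p\in B}(\|p\|+d_f(p))$. For $p\in B$, points of norm greater than $\rho$ are farther than $d_f(p)+1$ from $p$. Hence $d_f=d(\cdot,E)$ on $B$, where $E=\{q\in\operatorname{epi}f:\|q\|\le\rho\}$. Put

$$m=\max\{v(f),-\rho\},\qquad \delta_n=\max\{f(x_n)-m,\,0\}+\rho/n,$$

so that $\delta_n\to0$. If $(y,s)\in E$, then $s\ge m$ and $\|y-x_n\|\le\rho(1+\|x_n\|)$. Consequently

$$f_n(y)\le\max\{s,\ f(x_n)+\rho/n\}\le s+\delta_n.$$

Thus $E+(\theta,\delta_n)\subset\operatorname{epi}f_n\subset\operatorname{epi}f$, which gives $d_f\le d_{f_n}\le d_f+\delta_n$ on $B$. □

The last tool serves only to ensure that a dense $G_\delta$ subset of $\Gamma(X)$ is large. It is Lemma 3.5 of [3], where it is deduced from the completeness theorem of [1]. We keep the plan of exhibiting $\Gamma(X)$ as an open subset of a complete space, and include the usual successive approximation argument so that neither result has to be assumed.

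**Lemma 3.3.** *If $X$ is a Banach space, then $\tau_{aw}$ is a completely metrizable topology on $\Gamma(X)$.*

*Proof.* The real functions on $X\times\mathbb R$ that are bounded on bounded sets form a complete metric space under uniform convergence on bounded sets. Identify $f$ with $d_f$, and let $\mathscr D$ be the closure of $\Gamma(X)$ in this space. An open subset of a complete metric space is completely metrizable, so it suffices to show that $\Gamma(X)$ is open in $\mathscr D$.

Let $u=\lim d_{f_n}\in\mathscr D$. Then $u$ is nonnegative, convex, $1$-Lipschitz and nonincreasing in $t$. Its zero set $A$ is therefore closed, convex and stable under upward translation. For each point $p$ and each $\eta>0$ there is a point $q$ with

$$\|q-p\|<u(p)+\eta,\qquad u(q)<\eta.$$

Indeed, for large $n$ the open ball of radius $u(p)+\eta$ about $p$ meets $\operatorname{epi}f_n$, and $|u-d_{f_n}|<\eta$ on that ball. Starting from $p$, repeat this step with $\eta=\varepsilon/2,\varepsilon/4,\dots$. The steps have total length at most $u(p)+2\varepsilon$, so the points converge to a point of $A$ within that distance of $p$. Hence $A\ne\varnothing$ and $d(\cdot,A)\le u$. Since $u$ is $1$-Lipschitz, $u=d(\cdot,A)$.

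If $A$ contains no vertical line, then $u=d_g$ for some $g\in\Gamma(X)$. If $A\supset\{x\}\times\mathbb R$, then each convex function $u(y,\cdot)$ is bounded by $\|y-x\|$, so $u$ is independent of $t$. No $d_g$ is independent of $t$, because $d_g(x,g(x))=0<d_g(x,g(x)-1)$ wherever $g(x)$ is finite. Thus $\mathscr D\setminus\Gamma(X)$ consists exactly of the members of $\mathscr D$ that are independent of $t$, and this set is closed. □

## 4. Stability and genericity of well-posedness

We begin with the characterization of well-posedness by stability. It does not require completeness of $X$.

**Theorem 4.1.** *Let $X$ be a normed linear space and let $f\in\Gamma(X)$. The following are equivalent:*

(i) *$f$ is well-posed;*

(ii) *$\langle x_n\rangle$ converges whenever $f=\tau_{aw}\text{-}\lim f_n$ in $\Gamma(X)$ and $f_n(x_n)\le v(f_n)+1/n$ for all $n$.*

*When they hold, the limit in* (ii) *is the minimizer of $f$, and $v$ is $\tau_{aw}$-continuous at $f$.*

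*Proof.* If (ii) holds, then by Lemma 3.2 every minimizing sequence for $f$ converges. This gives (i).

Conversely, let $f$ be well-posed with minimizer $x$, put $t=v(f)$, and let $f=\tau_{aw}\text{-}\lim f_n$. For every sequence $\langle z_n\rangle$ in $X$,

$$\limsup f_n(z_n)\le t\quad\Longrightarrow\quad z_n\to x.\tag{2}$$

Indeed, given $r>0$, choose $c$ by Lemma 3.1(c). For large $n$ we have $f_n\in\mathscr O(x,t,r,c)$ and $f_n(z_n)\le t+c$, so $\|z_n-x\|\le r$ by Lemma 3.1(b).

By (1), $v(f_n)\le t+d_{f_n}(x,t)$, so $\limsup v(f_n)\le t$. Now (2) gives (ii), with limit $x$.

Finally, suppose that $v(f_n)<s<t$ along a subsequence, and choose $z_n$ with $f_n(z_n)<s$ along it. By (2), applied to this subsequence, $d_{f_n}(x,s)\le\|z_n-x\|\to0$. Hence $d_f(x,s)=0$, contradicting $s<f(x)$. Therefore $v(f_n)\to t$. □

The main theorem follows directly from the lemmas of §3.

**Theorem 4.2.** *Let $X$ be a Banach space. The well-posed functions form a dense $G_\delta$ subset of the completely metrizable space $\langle\Gamma(X),\tau_{aw}\rangle$.*

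*Proof.* Lemma 3.3 gives complete metrizability. Lemma 3.2 gives density, since every $f\in\Gamma(X)$ has a minimizing sequence. For $k=1,2,\dots$ let

$$\mathscr G_k=\bigcup_{x\in X,\ t\in\mathbb R,\ c>0}\mathscr O(x,t,1/k,c).$$

By Lemma 3.1(a) and (c), $\mathscr G_k$ is open and contains every well-posed function. If $f\in\bigcap_k\mathscr G_k$, then by Lemma 3.1(b) each minimizing sequence for $f$ eventually lies in a ball of radius $1/k$, for every $k$. It is therefore Cauchy, hence convergent, and $f$ is well-posed. So $\bigcap_k\mathscr G_k$ is exactly the set of well-posed functions. □

We end with the Mosco topology $\tau_M$. It is generated by the sets $\{f:\operatorname{epi}f\cap V\neq\varnothing\}$ with $V\subset X\times\mathbb R$ norm open, and the sets $\{f:\operatorname{epi}f\cap K=\varnothing\}$ with $K\subset X\times\mathbb R$ weakly compact. The proof of the next result in [3] perturbs a finite family of affine minorants. We instead attach a slowly descending ray to a polytope.

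**Theorem 4.3.** *Let $X$ be an infinite dimensional normed linear space. The functions with $v(f)=-\infty$ form a dense $G_\delta$ subset of $\langle\Gamma(X),\tau_M\rangle$. In particular, the well-posed functions are of first category for $\tau_M$.*

*Proof.* We have $v(f)=-\infty$ exactly when $\operatorname{epi}f$ meets $X\times(-\infty,-n)$ for every $n$, so the set is a $G_\delta$.

For density, let $\operatorname{epi}f$ meet open sets $V_1,\dots,V_n$, where $n\ge1$, and miss a weakly compact set $K$. We seek $g\in\Gamma(X)$ with the same properties and $v(g)=-\infty$. Choose a point in each $V_i\cap\operatorname{epi}f$, and let $P$ be the convex hull of these points. Since $K$ is bounded, there is $M>0$ with $\|q-p\|\le M$ for all $q\in K$ and $p\in P$.

The closed convex set $\operatorname{epi}f$ is weakly closed, so $K-\operatorname{epi}f$ is weakly closed. It omits the origin, and hence misses a weak neighborhood of the origin. As $X$ is infinite dimensional, this neighborhood contains $\mathbb Rz\times[-\varepsilon,\varepsilon]$ for some unit vector $z$ and some $\varepsilon>0$. Put

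$$A=P+\{(\lambda z,\ \mu-\lambda\varepsilon/M):\lambda,\mu\ge0\}.$$

This is the sum of a compact convex set and a closed convex cone, so it is closed and convex. It is stable under upward translation. It contains no vertical line, because $\lambda$ is bounded once the first coordinate is fixed. Thus $A=\operatorname{epi}g$ for some $g\in\Gamma(X)$. Clearly $v(g)=-\infty$, and $A$ meets each $V_i$.

Suppose that a point $q=p+(\lambda z,\mu-\lambda\varepsilon/M)$ of $A$ lies in $K$. Then $\lambda\le\|q-p\|\le M$, so

$$q-\big(p+(\theta,\mu)\big)=(\lambda z,-\lambda\varepsilon/M)\in\mathbb Rz\times[-\varepsilon,\varepsilon].$$

The left side belongs to $K-\operatorname{epi}f$, a contradiction. Hence $A$ misses $K$. □

## References

1. H. Attouch, R. Lucchetti, and R. J.-B. Wets, *The topology of the $\rho$-Hausdorff distance*, Ann. Mat. Pura Appl. (4) **160** (1991), 303–320.
2. H. Attouch and R. J.-B. Wets, *Quantitative stability of variational systems. I. The epigraphical distance*, Trans. Amer. Math. Soc. **328** (1991), 695–729.
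3. G. Beer and R. Lucchetti, *Convex optimization and the epi-distance topology*, Trans. Amer. Math. Soc. **327** (1991), 795–813.
4. ——, *Weak topologies for the closed subsets of a metrizable space*, Trans. Amer. Math. Soc. **335** (1993), 805–822.
5. R. Deville, G. Godefroy, and V. Zizler, *A smooth variational principle with applications to Hamilton–Jacobi equations in infinite dimensions*, J. Funct. Anal. **111** (1993), 197–212.
6. M. Furi and A. Vignoli, *About well-posed optimization problems for functionals in metric spaces*, J. Optim. Theory Appl. **5** (1970), 225–229.
7. N. L. Hjort and D. Pollard, *Asymptotics for minimisers of convex processes*, preprint, 1993; arXiv:1107.3806.
8. A. Ioffe and R. E. Lucchetti, *Generic well-posedness in minimization problems*, Abstr. Appl. Anal. **2005**, no. 4, 343–360.
9. R. Lucchetti, *Convexity and well-posed problems*, Springer, New York, 2006.
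10. C. Planiden and X. Wang, *Strongly convex functions, Moreau envelopes and the generic nature of convex functions with strong minimizers*, arXiv:1507.07144, 2015.
11. M. Rocca, *Genericity of well-posed vector optimization problems*, arXiv:2106.00361, 2021.
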